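# When Square-Root Many Samples Suffice for Multi-dimensional Bayesian Network Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many samples a multi-dimensional Bayesian network classifier with $m$ features needs to predict all its class variables jointly almost as well as the Bayes classifier. We assume a given and correct graph, boundedly many values per variable, boundedly many class parents and feature neighbours per feature, and local probabilities bounded away from zero. The class distribution is either known or generated by a class subgraph of bounded degree. For any fixed excess error, $O(\sqrt m+n_0+m_0\log m)$ samples then suffice. Here $m_0$ counts the features whose tables contain near-ties, and $n_0$ counts the class variables that can change without clearly affecting a feature. When both vanish, the square root of the number of parameters is enough. None of the three terms can be improved by more than a logarithmic factor. Our classifier adds a local penalty to the estimated log-likelihood. Without the penalty, maximum-likelihood parameters can require $\Omega(m/\log m)$ samples on a model with known class distribution for which $O(\sqrt m)$ suffice.

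## 1 Introduction

Multi-dimensional Bayesian network classifiers assign values to several class variables at once. Van der Gaag and de Waal (2006) introduced them as an alternative to a single compound class variable, whose number of values grows exponentially, and to separate classifiers, which ignore interactions among the classes. Their experiments suggested that the main benefit is statistical. On small data sets, the multi-dimensional models predicted the complete class vector more often than their compound counterparts did. They regarded these findings as preliminary.

Later work has largely concerned structure learning and the cost of inference (Bielza, Li and Larrañaga, 2011; Benjumeda, Bielza and Larrañaga, 2018; Gil-Begue, Bielza and Larrañaga, 2021). The sample-size guarantees for accuracy that we know to apply to these models proceed by estimating the joint distribution (Friedman and Yakhini, 1996; Dasgupta, 1997). That task requires a number of samples linear in the number of variables (Canonne, Diakonikolas, Kane and Stewart, 2017). For a single binary class variable, Ng and Jordan (2002) showed that logarithmically many samples can be enough, under conditions that keep most instances away from the decision boundary. With many class variables, the correct assignment has exponentially many competitors, and the best of them may profit from estimation errors throughout the network.

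We show that the answer for many class variables is a square root. Our results concern *regular* classifiers with a given graph. These have bounded local complexity and local probabilities bounded away from zero; Section 2 gives the exact conditions. Neither the treewidth nor the number of features per class variable is restricted, and we assume nothing about the decision boundary. For a fixed excess error we prove the following.

- With $m$ features, $O(\sqrt m+n_0+m_0\log m)$ samples suffice. The numbers $m_0$ of *weak* features and $n_0$ of *unanchored* class variables measure local degeneracies. Both are zero, for example, if every feature is a Boolean function of its class parents observed with constant noise, and every class variable has an informative feature of its own.
- Every learner needs $\Omega(\sqrt m/\log m)$ samples on some fully naive classifiers with $m_0=n_0=0$. The other two terms are also necessary, up to a logarithmic factor.
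- The winner-takes-all rule with maximum-likelihood parameters can need $\Omega(m/\log m)$ samples, even when the class distribution is known and $m_0=0$.

The upper bound rests on a margin theorem. With $N$ samples, estimation noise can favour a competitor that differs from the correct assignment on $d$ features by about $d/N$ in log-likelihood. We show that a suitable penalty creates a margin of order $d/\sqrt m$ against all distant competitors simultaneously, at almost no cost in accuracy.

Several ideas are borrowed. Classifying with inexact parameters is a form of mismatched decoding (Merhav, Kaplan, Lapidoth and Shamai, 1994). Running a Markov semigroup for a time of order $1/\sqrt m$ is a device used by Liu, van Handel and Verdú (2020) for converse theorems. Our penalty is built from local probability ratios, as is the ratio matching of Hyvärinen (2007). The main lower bound combines the codes of Gallager (1963), a threshold argument in the spirit of Tillich and Zémor (2000), and the comparison of channels of Körner and Marton (1977).

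Section 2 fixes the model and our assumptions. Section 3 introduces the penalty and proves the margin theorem. Section 4 presents the learning algorithm and its analysis. Section 5 contains the lower bounds, and Section 6 discusses what remains open.

## 2 Preliminaries

A *multi-dimensional classifier* $B$ is a Bayesian network over class variables $C_1,\dots,C_n$ and feature variables $F_1,\dots,F_m$. No arc leads from a feature to a class variable, every feature has a class parent, and every class variable has a feature child. We write $G_C$ and $G_F$ for the subgraphs induced by the class variables and by the features. The classifier is *fully naive* if both have no arcs. Its distribution is

$$P(c,f)=P(c)\prod_{j=1}^m\theta_j\bigl(f_j\mid f_{\Pi_F F_j},\,c_{\Pi_C F_j}\bigr),$$

where $\Pi_FF_j$ and $\Pi_CF_j$ are the feature parents and class parents of $F_j$. We consider only class assignments $c$ with $P(c)>0$. A *row* of a table is the distribution of its variable for one assignment to the parents. Logarithms are natural.

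The *accuracy* of a rule $h$ is $\sum_fP(h(f),f)$, the probability that all class variables are predicted correctly. The Bayes classifier chooses an assignment $c^*(f)$ that maximises $P(c\mid f)$. The *regret* of $h$ is

$$\sum_f\bigl(P(c^*(f),f)-P(h(f),f)\bigr).$$

**Definition 2.1 (Regular Classifier).** *The classifier $B$ is* regular *with constants $q,k,\alpha$ if the following conditions hold.*

1. *Every variable has at most $q$ values. Every feature has at most $k$ class parents and at most $k$ neighbours in $G_F$.*
2. *Every entry of a feature table is at least $\alpha$. Every assignment to the class parents of a feature has probability at least $\alpha$.*
3. *Either the class distribution is known to the learner, or every class variable has at most $k$ neighbours in $G_C$ and every entry of a class table is at least $\alpha$.*

A known class distribution is unrestricted apart from condition 2. Note that $n\le km$. Given $c$, any assignment to $r$ features has probability at least $\alpha^r$. Hence each row that has to be estimated is selected by its parents with probability at least $\alpha^{k+1}$.

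Fixing the class parents of $F_j$ selects a *slice* of its table, with one row for each assignment to its feature parents. The distance between two slices of a feature is the largest difference between corresponding entries. We fix a threshold $\gamma>0$.

**Definition 2.2 (Weak Features, Anchored Classes).** *A feature is* weak *if two of its slices have distance strictly between $0$ and $\gamma$. A class variable $C_i$ is* anchored *if any two class assignments that differ on $C_i$ select slices at distance at least $\gamma$ for some child of $C_i$.*

Equal slices do not make a feature weak. We let $m_0$ be an upper bound on the number of weak features. We let $n_0$ be the number of unanchored class variables, and put $n_0=0$ if the class distribution is known.

In Sections 3 and 4, $K$ denotes a positive constant that depends only on $q,k,\alpha,\gamma$ and may change between occurrences. We use the inequalities of Chernoff, Hoeffding, Pinsker and Fano in their standard forms.

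## 3 Introducing penalised classifiers

Let $B$ be regular. The *block* $\mathcal N_j$ consists of $F_j$, its feature parents, its children, and the feature parents of its children. A *$j$-move* from $f$ is an assignment $f'$ that agrees with $f$ outside $\mathcal N_j$. A sum over moves runs over all $j$ and all $j$-moves.

**Definition 3.1 (Penalty).** *Let $\rho_c(f,f')=P(f'\mid c)/P(f\mid c)$. The* penalty *of $c$ at $f$ is*

$$\Phi(c,f)=\frac12\sum_{\text{moves }f'}\rho_c(f,f')^2 .$$

*For $\eta>0$, the* penalised score *is $S_\eta(c,f)=\log P(c,f)-\eta\,\Phi(c,f)$.*

The penalty is local. Measure distance between features in the undirected version of $G_F$. For a $j$-move, $\rho_c$ involves only the tables of features within distance 3 of $F_j$, and the values of features within distance 4. Consequently:

- the ratios $\rho_c$ are bounded above and bounded away from zero;
- there are $O(m)$ moves from each $f$;
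- one move changes $\Phi(c,\cdot)$ by a bounded amount.

These bounds depend only on $q,k,\alpha$.

Let $d(c,c')$ be the number of features for which $c$ and $c'$ select slices at distance at least $\gamma$, and put

$$\Delta(c,c')=\max\{0,\ d(c,c')-m_0\}.$$

We first show that the local ratios detect this distance at every $f$.

**Lemma 3.2.** *There is a constant $\kappa>0$, depending only on $q,k,\alpha,\gamma$, such that for all $c,c',f$,*

$$\Gamma(f):=\frac12\sum_{\text{moves }f'}\bigl(\rho_c(f,f')-\rho_{c'}(f,f')\bigr)^2\ \ge\ \kappa\,\Delta(c,c').$$

*Proof.* Write $d=d(c,c')$ and assume $d>0$. Let $\lambda(f)=\log\bigl(P(f\mid c)/P(f\mid c')\bigr)$, and let $o_j$ be the largest change in $\lambda$ that can be caused by changing $F_j$ alone. As $\min\lambda\le0$,

$$\sum_jo_j\ \ge\ \max\lambda-\min\lambda\ \ge\ \mathrm{KL}\bigl(P(\cdot\mid c)\,\|\,P(\cdot\mid c')\bigr)\ \ge\ 2\alpha^k\gamma^2d .$$

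The last step uses the chain rule for the divergence and Pinsker's inequality. At most $d+m_0$ features have different slices under $c$ and $c'$, so at most $(k+1)(d+m_0)$ of the $o_j$ are non-zero. By Cauchy–Schwarz,

$$\sum_jo_j^2\ \ge\ \frac{d^2}{K(d+m_0)}\ \ge\ \frac{\Delta(c,c')}K .$$

The effect on $\lambda$ of changing $F_j$ depends only on the values in $\mathcal N_j$. For every $f$ there are therefore two $j$-moves whose $\lambda$-values differ by $o_j$. One of them, say $f'$, satisfies

$$|\log\rho_c(f,f')-\log\rho_{c'}(f,f')|=|\lambda(f')-\lambda(f)|\ge o_j/2 .$$

The ratios are bounded away from zero, so this move contributes at least $o_j^2/K$ to $\Gamma(f)$. □

Now fix $c$. For the analysis only, let $(Y_t)_{t\ge0}$ be the continuous-time Markov chain on feature assignments that makes each move $f\to f'$ at rate $\rho_c(f,f')^2$. Define

$$W_t(c,f)=\sum_{c'}\exp\bigl(S_t(c',f)-S_t(c,f)+t\kappa\,\Delta(c,c')\bigr).$$

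Thus $W_0(c,f)=1/P(c\mid f)$. The next lemma says that the chain pays for the extra term $t\kappa\Delta$ while hardly changing the distribution of the features.

**Lemma 3.3.** *There is a constant $K_1\ge1$, depending only on $q,k,\alpha$, such that for $0<t\le1$:*

(a) $\mathbb E[\,W_t(c,Y_t)\mid Y_0=f\,]\le e^{K_1t^2m}\,W_0(c,f)$;

(b) *if $Y_0$ has distribution $P(\cdot\mid c)$, then the distributions of $Y_0$ and $Y_t$ are within total variation distance $K_1t\sqrt m$.*

*Proof.* Let $L$ be the generator of the chain.

(a) Fix $c'$. Write $\rho=\rho_c(f,f')$, $\rho'=\rho_{c'}(f,f')$ and $\Psi(f)=\Phi(c',f)-\Phi(c,f)$. The term of $c'$ in $W_s$ is

$$g_s(f)=\frac{P(c',f)}{P(c,f)}\exp\bigl(-s\Psi(f)+s\kappa\Delta\bigr).$$

A move multiplies the first factor by $\rho'/\rho$. Hence

$$\frac{(\partial_s+L)g_s(f)}{g_s(f)}=-\Psi(f)+\kappa\Delta+\sum_{\text{moves}}\Bigl(\rho\rho'\,e^{-s(\Psi(f')-\Psi(f))}-\rho^2\Bigr).$$

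By locality, replacing each exponential by 1 changes the sum by at most $K_1sm$, for a suitable $K_1$. The identity

$$\rho\rho'-\rho^2=\tfrac12\rho'^2-\tfrac12\rho^2-\tfrac12(\rho-\rho')^2$$

shows that the resulting sum equals $\Psi(f)-\Gamma(f)$. Lemma 3.2 now gives $(\partial_s+L)g_s\le K_1sm\,g_s$. Therefore $\frac{d}{ds}\mathbb E\,g_s(Y_s)\le K_1sm\,\mathbb E\,g_s(Y_s)$. Integrating over $s\in[0,t]$ and summing over $c'$ proves (a).

(b) Let $\mu=P(\cdot\mid c)$. Markov kernels do not increase the $\ell_1$-norm, so

$$\|\mu e^{tL}-\mu\|_1\le\int_0^t\|\mu Le^{sL}\|_1\,ds\le t\,\|\mu L\|_1 .$$

Subtracting the flow out of $f$ from the flow into $f$ gives

$$(\mu L)(f)=\mu(f)\sum_j\xi_j(f),\qquad \xi_j(f)=\sum_{j\text{-moves}}\bigl(\rho^{-1}-\rho^2\bigr).$$

Each $\xi_j$ is bounded. The $j$-moves preserve the values outside $\mathcal N_j$, so their inflows and outflows cancel on every set on which those values are fixed. That is, $\xi_j$ has conditional mean zero given the features outside $\mathcal N_j$.

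If $F_i$ and $F_j$ are at distance more than 6, then $\xi_i$ does not depend on $\mathcal N_j$, and so $\mathbb E_\mu[\xi_i\xi_j]=0$. It follows that

$$\|\mu L\|_1\le\Bigl(\mathbb E_\mu\bigl(\textstyle\sum_j\xi_j\bigr)^2\Bigr)^{1/2}=O(\sqrt m).$$

Enlarging $K_1$ if necessary proves (b). □

We can now remove the chain and obtain a statement about the classifier itself.

**Theorem 3.4 (Margin).** *Let $B$ be regular, let $0<\varepsilon\le\frac12$, and let $\eta=\varepsilon^3/(4K_1\sqrt m)$. There is a set $\mathcal B$ of feature assignments with $\sum_{f\in\mathcal B}P(c^*(f),f)\le4\varepsilon$ such that for all $f\notin\mathcal B$ and all $c$, writing $c^*=c^*(f)$,*

$$S_\eta(c,f)-S_\eta(c^*,f)\ \le\ \frac12\log\frac{P(c\mid f)}{P(c^*\mid f)}-\kappa\eta\,\Delta(c,c^*)+\varepsilon .\tag{1}$$

*Proof.* Put $t=\varepsilon/(K_1\sqrt m)$ and $T=4/\varepsilon$. For $(C,F)$ drawn from $P$, define

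$$U=\min\{\log W_t(C,F),\,T\},\qquad V=\min\{\log W_0(C,F),\,T\}.$$

Both lie in $[0,T]$. The function $x\mapsto\min\{\log x,T\}$ is concave and non-decreasing. By Lemma 3.3(a) and Jensen's inequality, the mean of $U$ with $F$ replaced by $Y_t$ is at most $\mathbb EV+1$. By Lemma 3.3(b), this replacement changes the mean by at most $T\varepsilon$. Thus

$$\mathbb E(U-V)\le1+T\varepsilon .$$

For the opposite direction, let $Q(c\mid f)$ be the distribution proportional to $\exp S_t(c,f)$. Since $\Delta\ge0$, we have $W_t(c,f)\ge1/Q(c\mid f)$. Hence

$$\mathbb E(V-U)_+\le\mathbb E\,\frac{W_0(C,F)}{W_t(C,F)}\le\mathbb E\,\frac{Q(C\mid F)}{P(C\mid F)}=1 .$$

Together these bounds give $\mathbb E(U-V)_+\le2+T\varepsilon$.

If $P(C\mid F)\ge\varepsilon$ and $W_t(C,F)>e^T$, then $U-V\ge T/2$. By Markov's inequality this event has probability at most $4/T+2\varepsilon=3\varepsilon$. Let $\mathcal B$ consist of the $f$ with $P(c^*\mid f)<\varepsilon$ or $W_t(c^*,f)>e^T$. Then $\sum_{f\in\mathcal B}P(c^*,f)\le\varepsilon+3\varepsilon$.

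Let $f\notin\mathcal B$, and write $R=P(c\mid f)/P(c^*\mid f)\le1$ and $\Psi=\Phi(c,f)-\Phi(c^*,f)$. Every term of $W_t(c^*,f)$ is at most $e^T$, so

$$\log R-t\Psi+t\kappa\Delta\le T .$$

Multiply this by $r=\varepsilon/T\le\frac12$, noting that $rt=\eta$, and add $(1-r)\log R$ to both sides. We obtain

$$\log R-\eta\Psi+\kappa\eta\Delta\le(1-r)\log R+\varepsilon\le\tfrac12\log R+\varepsilon,$$

which is (1). □

## 4 Learning regular multi-dimensional classifiers

We now show that the margin in (1) absorbs the errors made in estimating the parameters.

### 4.1 Defining the learning problem

**Problem 4.1 (Learning Problem).** *Given are the graph of a regular classifier $B$, its constants $q,k,\alpha$, a number $0<\varepsilon\le\frac12$, and $N$ independent samples from $P$. The class distribution is also given if it is assumed known. The task is to construct a rule of expected regret $O(\varepsilon)$.*

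The learner is not told $\gamma$, which slices are equal, which features are weak, or which class variables are anchored.

### 4.2 Solving the learning problem

The number of table entries to be estimated is at most $M=(n+m)q^{2k+1}$. Put

$$N_0=\lfloor\alpha^{k+1}N/4\rfloor,\qquad \tau=\sqrt{\log(4M/\varepsilon)/N_0},\qquad \eta=\varepsilon^3/(4K_1\sqrt m).$$

The algorithm proceeds as follows.

1. For each row to be estimated, take the first $2N_0$ samples that select it. Let $\theta^{(1)}$ be the relative frequencies in the first half of these samples, and $\theta^{(2)}$ those in the second half. If some row has too few samples, return an arbitrary rule.
2. For each feature, link two slices if their $\theta^{(1)}$-estimates have distance at most $2\tau$. Call the connected components *groups*, and choose a representative slice in each group.
3. For every slice, let $\hat\theta$ consist of the entries $\max\{\alpha/2,\theta^{(2)}\}$ of its representative. For unknown class tables, use $\max\{\alpha/2,\theta^{(2)}\}$ directly.
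4. Form $\hat P$ and $\hat\Phi$ from $\hat\theta$ by the formulas for $P$ and $\Phi$, without normalising. Use the true class distribution if it is known. Given $f$, return a class assignment that maximises $\hat S(c,f)=\log\hat P(c,f)-\eta\,\hat\Phi(c,f)$.

**Theorem 4.2.** *For all $q,k,\alpha,\gamma$ there is a constant $K^*$ such that, for every regular classifier with these constants, the algorithm has expected regret at most $12\varepsilon$ whenever*

$$N\ \ge\ K^*\left(\frac{\sqrt m}{\varepsilon^5}+\frac{n_0+m_0\log(m/\varepsilon)}{\varepsilon^2}\right).$$

*Proof.* By taking $K^*$ large, we can make each of

$$\tau,\qquad \frac{\tau\sqrt{m_0}}\varepsilon,\qquad \frac1{\varepsilon^2\eta N_0},\qquad \frac{m_0+n_0}{\varepsilon^2N_0}\tag{2}$$

smaller than any prescribed positive constant.

*Independent estimates.* Attach to every row an infinite sequence of independent draws from that row. Generate each sample in topological order, letting each variable take the next unused draw of the row that its parents select. This produces the correct distribution of the data.

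Define $\theta^{(1)}$ and $\theta^{(2)}$ from the first two batches of $N_0$ draws in each sequence. They are independent of each other and across rows. They coincide with the algorithm's estimates whenever step 1 succeeds. By the Chernoff and Hoeffding bounds, with probability at least $1-\varepsilon$, step 1 succeeds and all estimates are within $\tau$ of the true entries. The remaining event contributes at most $\varepsilon$ to the expected regret.

*Merging slices.* Condition on a value of $\theta^{(1)}$ that is accurate to within $\tau$. Equal slices then lie in the same group, and slices in one group have distance at most $4q^k\tau<\gamma$.

Let $B'$ be obtained from $B$ by replacing every slice by its representative. Only weak features change, so $B'$ is regular and has at most $m_0$ weak features. The chain rule gives $\mathrm{KL}(P_B\|P_{B'})\le Km_0\tau^2$. By Pinsker's inequality and (2), the two distributions are within total variation distance $\varepsilon$. The regrets of any rule under $B$ and $B'$ therefore differ by at most $2\varepsilon$.

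From now on, $P$, $\Phi$, $\Delta$, $c^*$ and $\mathcal B$ refer to $B'$. The set $\mathcal B$ contributes at most $4\varepsilon$ to the regret. Fix $f\notin\mathcal B$. For a class assignment $c$, write $\Delta=\Delta(c,c^*)$ and

$$R(c)=\frac{P(c,f)}{P(c^*,f)},\qquad X(c)=\frac1{R(c)}\cdot\frac{\hat P(c,f)}{\hat P(c^*,f)} .$$

*The error in the likelihood ratio.* The assignments $c$ and $c^*$ select different groups for at most $\Delta+2m_0$ features. Each anchored class variable on which they differ is a parent of such a feature. If the class tables are estimated, the two assignments hence differ on at most $k(\Delta+2m_0)+n_0$ class variables, each of which occurs in at most $k+1$ class tables. All other tables cancel from $X(c)$. Thus $X(c)$ is a product of at most $K(\Delta+w)$ independent factors, where $w=m_0+n_0$.

Each factor is a bounded function of two relative frequencies. It equals 1 at their means and is smooth in a fixed neighbourhood of those means. It therefore differs from its linearisation by at most $K$ times the sum of the squared deviations, and the same holds for its square. The linear terms have mean zero, so the first two moments of each factor are within $K/N_0$ of 1.

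With $x=K(\Delta+w)/N_0$, we obtain $\mathbb EX^2\le e^x$ and $\mathbb EX\ge1-x$. These imply $\mathbb E(X-1)^2\le3xe^x$ and $\mathbb E(X+1)^2\le4e^x$. By Cauchy–Schwarz,

$$\mathbb E|X^2-1|\le4\sqrt x\,e^x .$$

By (2), $x\le\kappa\eta\Delta/2+1$. Since $\sqrt\Delta\,e^{-\kappa\eta\Delta/2}\le(\kappa\eta)^{-1/2}$, we have, for every $c$,

$$e^{-\kappa\eta\Delta}\,\mathbb E|X(c)^2-1|\ \le\ K\left(\frac1{\sqrt{\eta N_0}}+\sqrt{\frac w{N_0}}\right)\ \le\ \varepsilon .\tag{3}$$

*The error in the penalty.* Suppose that $\theta^{(2)}$ is accurate to within $\tau$. Each move then contributes to $\hat\Phi$ and to $\Phi$ amounts that differ by at most $K\tau$. A $j$-move contributes nothing to $\hat\Phi(c,f)-\hat\Phi(c^*,f)$ or to $\Phi(c,f)-\Phi(c^*,f)$ unless $c$ and $c^*$ select different groups for a feature within distance 3 of $F_j$. So these two differences are within $K\tau(\Delta+m_0)$ of each other. By (2) and $\eta\sqrt{m_0}\le1$,

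$$\eta K\tau(\Delta+m_0)\le\kappa\eta\Delta/2+\varepsilon .$$

*The regret.* Let $\hat c$ be the assignment returned. The last bound and (1) give

$$0\le\hat S(\hat c,f)-\hat S(c^*,f)\le\tfrac12\log R(\hat c)+\log X(\hat c)-\tfrac12\kappa\eta\,\Delta(\hat c,c^*)+2\varepsilon .$$

Thus $RX^2e^{-\kappa\eta\Delta}\ge1-4\varepsilon$ at $\hat c$, and so $1-R\le4\varepsilon+Re^{-\kappa\eta\Delta}|X^2-1|$ there. Multiplying by $P(c^*\mid f)$ and adding non-negative terms yields

$$P(c^*\mid f)-P(\hat c\mid f)\le4\varepsilon+\sum_cP(c\mid f)\,e^{-\kappa\eta\Delta(c,c^*)}\,|X(c)^2-1| .$$

By (3), the right-hand side has expectation at most $5\varepsilon$. Averaging over $f$ and collecting the contributions gives $\varepsilon+2\varepsilon+4\varepsilon+5\varepsilon=12\varepsilon$. □

Steps 1–3 take polynomial time. Step 4, like the Bayes rule, is a maximisation that is intractable in general. If $G_F$ has no arcs, however, the penalty merely replaces each table entry by

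$$\hat\theta_j(y\mid a)\,\exp\Bigl(-\frac\eta2\sum_{y'}\frac{\hat\theta_j(y'\mid a)^2}{\hat\theta_j(y\mid a)^2}\Bigr),$$

where $a$ is the assignment to the class parents. Classification is then an ordinary max-product computation on the original graph.

### 4.3 Finding the graph

Under an identifiability condition, the graph can be recovered from logarithmically many samples. The argument is the usual one of estimating all small marginals (see Wocjan, Janzing and Beth, 2002). Call an arc *relevant* if changing the value of that parent alone can change an entry of the child's table by at least $\gamma$.

**Corollary 4.3.** *Suppose that the second alternative in Definition 2.1(3) holds and that every arc is relevant. Then the sample bound of Theorem 4.2, with a larger constant, gives expected regret at most $13\varepsilon$ when only a topological order of the graph is given.*

*Proof.* Every assignment to at most $4k+1$ variables has probability at least $\alpha^{4k+1}$. Hence, with probability at least $1-\varepsilon$, a separate set of $K\log(m/\varepsilon)$ samples estimates all conditional probabilities among such variables to within $\gamma/8$.

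Consider sets of at most $2k$ predecessors of a variable $Z$. Call such a set $A$ *sufficient* if, for every such set $A'$, the estimates of $P(Z\mid A\cup A')$ differ by less than $\gamma/2$ between any two assignments that agree on $A$. Every set that contains the parents of $Z$ is sufficient. A set that misses a parent is not, as is seen by taking the parent set for $A'$. The smallest sufficient set is therefore the parent set. □

## 5 Lower bounds

We show that each term in Theorem 4.2 is needed, and that the usual estimator does not attain the bound. Throughout this section $\gamma=\frac14$, and the learner knows the graph.

We shall use the following observation. Suppose that data depend on a sign $\sigma$, and that their two possible distributions are within total variation distance $r$. These distributions then share a common component of mass $1-r$. The data can hence be generated from a message that reveals $\sigma$ with probability $r$, independently of $\sigma$, and reveals nothing otherwise.

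### 5.1 The square root is necessary

We use two published results.

- There is a constant $0<\beta\le\frac12$ such that, for every sufficiently large multiple $n$ of 6, some binary matrix $H$ with $n$ columns, $n/2$ rows and six ones per row has no non-zero kernel vector of weight below $\beta n$ over $\mathbb F_2$ (Gallager, 1963).
- If a function of $n$ independent variables changes by at most $a$ when one variable is changed, then it exceeds its mean by $u$ or more with probability at most $\exp(-2u^2/(a^2n))$. The same bound holds for the lower tail (McDiarmid, 1989).

**Theorem 5.1.** *There are constants $\alpha,b>0$ such that the following holds for infinitely many $m$. For every learner that uses at most $b\sqrt m/\log m$ samples, there is a fully naive classifier with $m$ features on which its expected regret is at least $4/5$. This classifier is regular with constants $2,6,\alpha$, has a uniform class distribution, and has no weak features and no unanchored class variables.*

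*Proof.* Let $C$ be uniform on $\{0,1\}^n$. Each $C_j$ has a feature $F_j=C_j\oplus E_j$, where $P(E_j=1)=p+\sigma_j\delta$. The signs $\sigma_j$ are chosen independently and uniformly, and are unknown to the learner. For each row of $H$, add $\lceil16\log n\rceil$ features, each reporting the corresponding parity of $C$ with error probability $\frac14$. Majority votes recover $HC$ with probability $1-o(1)$.

We have $m=\Theta(n\log n)$. A learner may ignore samples, so it suffices to consider $N=\lfloor b'\sqrt{n/\log n}\rfloor$ for a small constant $b'$. Put $p_0=\beta/4$ and $\delta^2=p_0/(32N)$. We shall choose $p\in[p_0,\frac14]$. For large $n$, all the resulting classifiers have the stated properties.

Given $HC$, the vector $C$ is uniform on a coset of $\mathcal Z=\ker H$. Classification thus amounts to decoding a uniform word $Z\in\mathcal Z$. We consider two memoryless channels. Each draws a state $s_j$, reveals it, and flips the $j$th bit with probability $p+s_j\delta$.

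- In the channel $\mathsf O_p$, the state is uniform on $\{-1,1\}$.
- In the channel $\mathsf L_p$, the state is $0$ with probability $\frac12$, and uniform on $\{-1,1\}$ otherwise.

Let $a_{\mathsf O}(p)$ and $a_{\mathsf L}(p)$ be the optimal probabilities of decoding correctly. Averaged over $\sigma$, the Bayes accuracy is at least $a_{\mathsf O}(p)-o(1)$.

The training data depend on $\sigma_j$ only through $N$ copies of $E_j$. By Pinsker's inequality, the two distributions of these copies are within total variation distance $\sqrt{8N\delta^2/p_0}=\frac12$. By the observation above, the learner's average accuracy is at most $a_{\mathsf L}(p)$, even if it is told $HC$. It remains to find $p$ with $a_{\mathsf L}(p)=\frac1{10}$ and $a_{\mathsf O}(p)=1-o(1)$.

*Choosing $p$.* At $p_0$, fewer than $\beta n/2$ bits are flipped with probability $1-o(1)$, so $a_{\mathsf L}(p_0)\to1$.

At $\frac14$, with probability $1-o(1)$ the noise vector has conditional probability at most $2^{-0.7n}$ given the states. An optimal decoder selects one noise vector for each of the at most $2^{n/2}$ syndromes. Hence $a_{\mathsf L}(\frac14)\to0$. By continuity, we can fix $p$ with $a_{\mathsf L}(p)=\frac1{10}$.

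*A sharp threshold.* Let $w_j=\log\frac{1-p-s_j\delta}{p+s_j\delta}$. For large $n$, these weights lie between 1 and a constant. Define

$$\psi(s,E)=\min_{0\ne z\in\mathcal Z}\ \sum_{j:z_j=1}w_j(1-2E_j).$$

Maximum-likelihood decoding of $\mathsf L_p$ succeeds only if $\psi\ge0$. This event therefore has probability at least $\frac1{10}$, and McDiarmid's inequality gives $\mathbb E_p\psi\ge-O(\sqrt n)$.

Let $\nu=A\sqrt{(\log n)/n}$ for a large constant $A$, and keep the same weights for $\mathsf L_{p-\nu}$. We can obtain noise $E'$ for $\mathsf L_p$ from noise $E$ for $\mathsf L_{p-\nu}$ by changing each zero to a one with a suitable probability, which is at least $\nu$. If $z$ attains $\psi(s,E)$, then

$$\mathbb E[\psi(s,E')\mid s,E]\ \le\ \psi(s,E)-2\nu\sum_{j:\,z_j=1,\,E_j=0}w_j\ =\ (1-\nu)\psi(s,E)-\nu\sum_{j:z_j=1}w_j .$$

The last sum is at least $\beta n$. Hence $\mathbb E_{p-\nu}\psi\ge\nu\beta n/2$ for large $n$. For sufficiently large $A$, McDiarmid's inequality shows that $\psi>0$ with probability at least $1-n^{-2}$ under $\mathsf L_{p-\nu}$. On this event, decoding with the weights $w_j$ succeeds. By Fano's inequality, the conditional entropy of $Z$ given the output of $\mathsf L_{p-\nu}$ is $o(1)$.

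*Comparing the channels.* Send one bit, equal to 1 with probability $\pi$, through a channel that flips it with probability $x\le\frac12$. With $v=(1-2\pi)^2$, the power series of the binary entropy gives the mutual information as

$$g(x)=\sum_{i\ge1}\frac{(1-v^i)(1-2x)^{2i}}{2i(2i-1)} .$$

Termwise differentiation, together with $1-v^i\le i(1-v)$, shows that $g''(x)\ge4(1-v)$ and $|g'(x)|\le(1-v)/x$.

Put $\bar g(x)=\frac12\bigl(g(x+\delta)+g(x-\delta)\bigr)$, so that $\bar g\ge g+2(1-v)\delta^2$. The channel $\mathsf L_{p-\nu}$ conveys information

$$\tfrac12\bigl(g(p-\nu)+\bar g(p-\nu)\bigr)\le\bar g(p-\nu)-(1-v)\delta^2 .$$

All arguments are at least $p_0/2$ for large $n$, so the channel $\mathsf O_p$ conveys

$$\bar g(p)\ge\bar g(p-\nu)-2\nu(1-v)/p_0 .$$

For small enough $b'$ we have $2\nu/p_0\le\delta^2$. Then $\mathsf O_p$ conveys at least as much information as $\mathsf L_{p-\nu}$, for every $\pi$.

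Now replace $\mathsf L_{p-\nu}$ by $\mathsf O_p$ one coordinate at a time. Given the other outputs, the information about $Z$ in the $j$th output equals its information about $Z_j$. No replacement therefore increases the conditional entropy of $Z$, which is thus $o(1)$ under $\mathsf O_p$. The optimal decoding probability is at least the exponential of minus this entropy, so $a_{\mathsf O}(p)=1-o(1)$.

The regret averaged over $\sigma$ is at least $\frac9{10}-o(1)$, and some $\sigma$ attains at least the average. □

### 5.2 Weak features and unanchored classes

**Proposition 5.2.** *Each of the following families contains regular fully naive classifiers that force the stated number of samples for an expected regret below $\frac13$:*

(a) *$\Omega(m)$, for one class variable and $m$ weak features;*

(b) *$\Omega(n)$, for $n$ unanchored class variables with unknown tables and $O(n\log n)$ features, none of them weak.*

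*Proof.* (a) This is a standard construction. Let $C$ be a uniform bit and $P(F_j=C)=\frac12+2\sigma_j/\sqrt m$, with random signs $\sigma_j$. By Hoeffding's inequality, the Bayes accuracy is at least $1-e^{-8}$.

The training data can be generated from messages that reveal each sign with probability $r=O(\sqrt{N/m})$. Given the messages, a feature whose sign is not revealed is uniform and independent of everything else in the test instance. Each other feature adds $O(1/m)$ to the divergence between the two class-conditional distributions. By Pinsker's inequality, the learner's average accuracy is at most $\frac12+O(\sqrt r)$. This is below $0.6$ if $N/m$ is a small constant.

(b) Let the class variables be independent with $P(C_j=1)=\frac12+2\sigma_j/\sqrt n$. For $j<n$, add $\lceil16\log n\rceil$ features that report $C_j\oplus C_{j+1}$ with error probability $\frac14$. The features depend only on the unordered pair formed by $C$ and its complement, and they determine this pair with probability $1-o(1)$.

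Knowing the pair is equivalent to seeing $Y=C\oplus(J,\dots,J)$ for an independent uniform bit $J$. Predicting $C$ then means predicting $J$, which is the problem of part (a) with $n$ features. □

### 5.3 Maximum-likelihood parameters

**Theorem 5.3.** *For every sufficiently large multiple $m$ of 4, there is a classifier with $m$ features, regular with constants $3,1,\frac15$, with a known class distribution and no weak features, that has the following property. If $\sqrt m\le N\le m/(4\log m)$, then the winner-takes-all rule with the true class distribution and maximum-likelihood feature tables has expected regret at least $0.19$.*

*Proof.* Let $C_j\in\{0,+,-\}$ be the only parent of $F_j\in\{+,-\}$. The feature is uniform if $C_j=0$, and equals $C_j$ with probability $\frac34$ otherwise.

Choose $\lceil m2^m/\binom m{m/4}\rceil$ words of $\{+,-\}^m$ at random. A given $f$ is at Hamming distance more than $m/4$ from all of them with probability at most $e^{-m}$. So some choice leaves no $f$ uncovered. Add the negations of these words, and call the resulting set $\mathcal Z$. Let $C$ be the all-zero vector $\mathbf 0$ with probability $\frac15$, and uniform on $\mathcal Z$ otherwise. A complete class subgraph represents this distribution.

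*There is always a close competitor.* Let $\omega_i=(3/4)^{m-i}(1/4)^i$. Since $\binom m{m/4}\omega_{m/4}\ge1/(m+1)$, we have $|\mathcal Z|\le4m(m+1)2^m\omega_{m/4}$. Every $f$ thus has a word $z(f)\in\mathcal Z$ within distance $m/4$, and for this word

$$P(z(f),f)\ \ge\ \frac{P(\mathbf 0,f)}{m(m+1)} .\tag{4}$$

*The Bayes classifier prefers $\mathbf 0$ for almost all $f$.* Let $i_0$ be the largest distance at which a word $z\in\mathcal Z$ has $P(z,f)\ge P(\mathbf 0,f)/100$; if there is none, nothing needs to be shown. Then $|\mathcal Z|2^{-m}\le400\,\omega_{i_0}$. The fraction of the $f$ that have such a word is therefore at most

$$|\mathcal Z|\,2^{-m}\sum_{i\le i_0}\binom mi\ \le\ 400\sum_{i\le i_0}\binom mi\omega_i\,3^{i-i_0}\ =\ O(m^{-1/2}),$$

because every binomial probability $\binom mi\omega_i$ is $O(m^{-1/2})$.

*The estimated classifier does not.* Fix $f$ and $z=z(f)$, and condition on the class vectors in the training data. With probability $1-o(1)$, for all $j$ simultaneously, $C_j=0$ occurs $(1+o(1))N/5$ times and each sign occurs $(1+o(1))2N/5$ times. Given the class vectors, the estimates of different rows are independent.

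With probability $1-o(1)$, no estimate is below $\frac18$, so we may truncate the estimates at that value. For an entry $\theta$ estimated from $N'$ observations, Taylor expansion then gives

$$\mathbb E\log\frac{\hat\theta}\theta=-\frac{1-\theta}{2\theta N'}+O(N^{-3/2}),\qquad \operatorname{Var}\log\frac{\hat\theta}\theta=O(1/N).$$

The sum of $(1-\theta)/\theta$ over the entries used by $\mathbf 0$ is $m$. If $z$ is at distance $i\le m/4$ from $f$, the corresponding sum for $z$ is $(m-i)/3+3i\le m$. Estimation therefore increases the log-ratio of $z$ to $\mathbf 0$ by an amount with mean at least

$$\Bigl(\frac52-\frac54-o(1)\Bigr)\frac mN$$

and variance $O(m/N)$. By Chebyshev's inequality, with probability $1-o(1)$ the increase exceeds $m/N\ge4\log m$. In view of (4), the rule then does not return $\mathbf 0$.

For a fraction $1-o(1)$ of the $f$, the expected contribution to the regret is thus at least $(0.99-o(1))P(\mathbf 0,f)$. As $P(\mathbf 0,f)=2^{-m}/5$, the expected regret is at least $0.198-o(1)$. □

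On the same classifiers, Theorem 4.2 achieves any fixed regret with $O(\sqrt m)$ samples.

## 6 Conclusion

For regular multi-dimensional classifiers with a given graph, no weak features and no unanchored class variables, the worst-case number of samples needed for a fixed small regret lies between $\sqrt m/\log m$ and $\sqrt m$, up to constant factors. Joint classification is thus possible long before the joint distribution can be estimated. The lower bound also shows that the logarithmic sample sizes available for one class variable do not extend to many. Maximum-likelihood parameters can miss the optimal rate by an almost quadratic amount, and a local penalty repairs this.

The results are asymptotic, the constants are large, and the dependence on $\varepsilon$ is unlikely to be optimal. Our proof covers fully tree-augmented classifiers only when the feature tree has bounded degree, and we do not know whether this restriction is necessary. The example against maximum likelihood uses a dense class subgraph, and it would be interesting to find one with a class tree. It also remains to be seen whether a similar penalty helps when the data are not generated by the assumed graph.

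## References

[1] Benjumeda, M., C. Bielza and P. Larrañaga (2018). Tractability of most probable explanations in multidimensional Bayesian network classifiers. *International Journal of Approximate Reasoning*, 93, pp. 74–87.

[2] Bielza, C., G. Li and P. Larrañaga (2011). Multi-dimensional classification with Bayesian networks. *International Journal of Approximate Reasoning*, 52, pp. 705–727.

[3] Canonne, C.L., I. Diakonikolas, D.M. Kane and A. Stewart (2017). Testing Bayesian networks. In: *Proceedings of the 30th Conference on Learning Theory*. arXiv:1612.03156.

[4] Dasgupta, S. (1997). The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning*, 29, pp. 165–180.

[5] Friedman, N. and Z. Yakhini (1996). On the sample complexity of learning Bayesian networks. In: *Proceedings of the 12th Conference on Uncertainty in Artificial Intelligence*. arXiv:1302.3579.

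[6] Van der Gaag, L.C. and P.R. de Waal (2006). *Multi-dimensional Bayesian Network Classifiers*. Technical Report UU-CS-2006-056, Utrecht University.

[7] Gallager, R.G. (1963). *Low-Density Parity-Check Codes*. MIT Press, Cambridge.

[8] Gil-Begue, S., C. Bielza and P. Larrañaga (2021). Multi-dimensional Bayesian network classifiers: a survey. *Artificial Intelligence Review*, 54, pp. 519–559.

[9] Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics & Data Analysis*, 51, pp. 2499–2512.

[10] Körner, J. and K. Marton (1977). Comparison of two noisy channels. In: *Topics in Information Theory*, North-Holland, Amsterdam, pp. 411–423.

[11] Liu, J., R. van Handel and S. Verdú (2020). Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2, pp. 103–163.

[12] McDiarmid, C. (1989). On the method of bounded differences. In: *Surveys in Combinatorics*, Cambridge University Press, pp. 148–188.

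[13] Merhav, N., G. Kaplan, A. Lapidoth and S. Shamai (1994). On information rates for mismatched decoders. *IEEE Transactions on Information Theory*, 40, pp. 1953–1967.

[14] Ng, A.Y. and M.I. Jordan (2002). On discriminative vs. generative classifiers: a comparison of logistic regression and naive Bayes. In: *Advances in Neural Information Processing Systems 14*, pp. 841–848.

[15] Tillich, J.-P. and G. Zémor (2000). Discrete isoperimetric inequalities and the probability of a decoding error. *Combinatorics, Probability and Computing*, 9, pp. 465–479.

[16] Wocjan, P., D. Janzing and T. Beth (2002). Required sample size for learning sparse Bayesian networks with many variables. arXiv:cs/0204052.
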